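\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem*{classic}{Classical results}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Dev}{\mathit{Dev}}
\newcommand{\graphpb}[1]{$\Sigma #1$-\textsc{graph}}

\title{Ordering Collective Unit Tasks: Two Counting Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider voters who each propose an order for a common set of unit length
tasks. Durand and Pascual proved that, when chains of precedence constraints are
imposed on the collective schedule (but not on the voters), minimizing the total
tardiness and minimizing the number of late tasks are strongly NP-hard. Their
proofs use two reductions with dummy tasks and five exchange lemmas. Starting
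from the same two classical scheduling problems, we obtain both results from one
counting identity, with no dummy task and no exchange argument. We also give a
one-paragraph proof of their other main result: without constraints, ordering
the tasks by median completion time is 2-approximate for the total tardiness,
and hence for Spearman's footrule.
\end{abstract}

\bigskip

In the collective schedules problem~\cite{PRS18}, $v$ voters share $n$ tasks
which have to be run one after the other. Each voter submits a preferred
schedule, and the completion times in this schedule act as her due dates. The
goal is a single schedule whose cost, summed over the voters, is as small as
possible. Throughout this paper the tasks have length~1, so that a schedule is
also a ranking.

Durand and Pascual~\cite{DP24} study this setting for classical costs such as
the total tardiness and the number of late tasks. With no constraint, an optimal
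schedule is a minimum cost matching between tasks and time slots. Their main
hardness theorem says that both problems become strongly NP-hard once a
precedence graph is imposed, even a graph made of chains. They also show that
the EMD rule, which sorts the tasks by median completion time, is 2-approximate
for the total tardiness. Our purpose is to give simpler proofs of these two
results.

\medskip
\noindent{\bf Due dates and voters.}
In a classical scheduling instance, many tasks may have the same due date. A
voter cannot express this, since her due dates form a permutation. This is the
obstacle that a reduction has to overcome. In~\cite{DP24}, $n$ dummy tasks are
added to fill the preferred schedules, and exchange arguments then show that
some optimal schedule runs them last. We let each group of voters fix one task
at its due date and rotate all the other tasks around it. The rotations add the
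same amount to the cost of every schedule, so nothing has to be proved about the
shape of optimal solutions.

\medskip
\noindent{\bf Related work.}
For one machine, unit tasks and chains, Lenstra and Rinnooy Kan~\cite{LRK80}
proved that minimizing the number of late tasks is NP-hard, and Leung and
Young~\cite{LY90} did the same for the total tardiness. These two results, which
involve no voters, are the starting points of the reductions of~\cite{DP24}, and
of ours. The proofs of~\cite{DP24} are the only earlier ones that we know for
the collective problems with chains. Cyclic shifts are a standard way to make
votes cancel out, and they already occur in these proofs. What we add is the
observation that the original tasks can themselves serve as padding.

Several neighboring problems are known to be hard. Brandenburg, Glei{\ss}ner and
Hofmeier~\cite{BGH11} show this for the footrule distance between a total order
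and a partial order, which corresponds to one voter and a general precedence
graph. Durand~\cite{D26} treats three voters and tasks of different lengths.
Chakraborty, Le and Yan~\cite[Appendix~B]{CLY26} reduce a constrained matching
problem to footrule aggregation with fairness constraints; like us, they have to
obtain prescribed assignment costs from a set of rankings.

The EMD rule was proposed for schedules in~\cite{DP22}. For rankings it is known
as median rank aggregation, and the factor~2 for the footrule goes back to
Fagin, Kumar, Mahdian, Sivakumar and Vee~\cite{FKMSV04}. Their proof is already
short. It combines the $\ell_1$-optimality of the median, the triangle
inequality, and an exchange lemma stating that order preserving matchings on a
line have minimum cost. The proof of~\cite{DP24} is longer and works one time
slot at a time. We borrow its decomposition into slots, and then conclude by
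writing one sum in two ways, without the lemmas of~\cite{FKMSV04}.

\medskip
\noindent{\bf Our results and map of the paper.}
\begin{itemize}
\item Section~\ref{sec:prelim} defines the criteria and the problems.
\item Section~\ref{sec:emd} proves that, with no constraint and for any way of
breaking ties, EMD is 2-approximate for the total tardiness, earliness and
deviation.
\item Section~\ref{sec:prec} contains our main simplification. One profile and
one identity show that, with an imposed graph made of chains, minimizing the
total tardiness and minimizing the number of late tasks are strongly NP-hard.
The same follows for the total deviation and for the Distance and Binary
criteria. As in~\cite{DP24}, the number of voters is part of the input.
\item Section~\ref{sec:concl} concludes.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Definitions and notations}

A \emph{schedule} $S$ places the tasks of $J=\{1,\dots,n\}$ in the slots
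$1,\dots,n$, one task per slot. The slot of task $j$ is its completion time
$C_j(S)$. A \emph{profile} $P=(\V_1,\dots,\V_v)$ lists the preferred schedules
of the voters. We write $\mathbf{1}[\cdot]$ for the indicator of a condition.

Let $f(s,t)$ be the penalty paid for completing at time $s$ a task which is due
at time $t$. The cost of schedule $S$ is
\[
F(S,P)=\sum_{i=1}^{v}\sum_{j\in J} f\bigl(C_j(S),C_j(\V_i)\bigr).
\]
Given also an acyclic precedence graph on $J$, problem \graphpb{F} asks for a
schedule of minimum cost among those in which $a$ is run before $b$ for each arc
$(a,b)$. The preferred schedules may violate these constraints. The graph is
\emph{made of chains} if it is a disjoint union of directed paths.

\subsection{Scheduling criteria}
\label{subsec:criteria}

We use four penalties, and name the cost $F$ accordingly:
\begin{itemize}
\item the \emph{total tardiness} $T$, for $f(s,t)=\max(0,s-t)$;
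\item the \emph{total earliness} $E$, for $f(s,t)=\max(0,t-s)$;
\item the \emph{total deviation} $\Dev$ (Spearman's footrule), for
$f(s,t)=|s-t|$;
\item the \emph{number of late tasks} $U$, for $f(s,t)=\mathbf{1}[s>t]$.
\end{itemize}
The completion times have the same sum in all schedules, so $T-E=0$. Since
$\Dev=T+E$, we get the known relation~\cite{PRS18}
\begin{equation}
\label{eq:dev}
\Dev(S,P)=2\,T(S,P)=2\,E(S,P).
\end{equation}

In the more general model of~\cite{DP24}, each voter gives an interval $[r,d]$
for each task. If the task is completed at time $s$, the \emph{Distance
criterion} charges $\max(0,\,s-d,\,r+1-s)$, and the \emph{Binary criterion}
charges 1 whenever this quantity is positive. With the intervals
$[0,C_j(\V_i)]$, these two criteria are $T$ and $U$ respectively.

\section{A short analysis of the EMD rule}
\label{sec:emd}

A \emph{median} of task $j$ is any number $m_j$ such that at least $v/2$ voters
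have $C_j(\V_i)\le m_j$ and at least $v/2$ voters have $C_j(\V_i)\ge m_j$. This
covers all the usual conventions for even $v$. The EMD rule orders the tasks by
nondecreasing $m_j$, breaking ties arbitrarily.

\begin{prop}
\label{prop:emd}
If $S$ is returned by EMD on profile $P$, then $T(S,P)\le 2\,T(R,P)$ for every
schedule $R$.
\end{prop}

\begin{proof}
Fix a slot $y$, and let $w_j$ be the number of voters who complete task $j$ by
time $y$. For any schedule $R$, let $k_y(R)$ be the number of pairs $(i,j)$ with
$C_j(\V_i)\le y<C_j(R)$. Then $T(R,P)=\sum_{y=1}^n k_y(R)$, so it suffices to
show that $k_y(S)\le 2k_y(R)$. Since $\sum_j w_j=vy$ and $R$ completes exactly
$y$ tasks by time $y$, we have
\begin{equation}
\label{eq:two}
k_y(R)=\sum_{j:\,C_j(R)>y} w_j=\sum_{j:\,C_j(R)\le y}(v-w_j).
\end{equation}
Let $\mu=\sum_{j\in J}\min(w_j,v-w_j)$. Adding the two sums
of~\eqref{eq:two} gives $2k_y(R)\ge\mu$. As $S$ is sorted by medians, either all
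its tasks after slot $y$ have $m_j>y$, and thus $w_j\le v/2$; or all its tasks
up to slot $y$ have $m_j\le y$, and thus $v-w_j\le v/2$. So, for $S$, one of the
two sums of~\eqref{eq:two} consists of terms of $\mu$. Therefore
$k_y(S)\le\mu\le 2k_y(R)$.
\end{proof}

Let $\delta(S,P)$ be the Kendall tau distance from $S$ to $P$, that is, the
number of pairs of tasks that $S$ and $\V_i$ order differently, summed over the
voters $i$. We recover the consequences drawn in~\cite{DP24}.

\begin{corol}
Without constraints, EMD is 2-approximate for the total earliness and the total
deviation, and 4-approximate for the Kendall tau distance.
\end{corol}

\begin{proof}
The first claim follows from~\eqref{eq:dev}. Diaconis and Graham~\cite{DG77}
proved that the footrule distance between two permutations lies between their
Kendall tau distance and twice this distance. Hence, for $S$ returned by EMD and
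any $R$, we have $\delta(S,P)\le\Dev(S,P)\le 2\,\Dev(R,P)\le 4\,\delta(R,P)$.
\end{proof}

We now turn to the hardness theorem.

\section{Imposed precedence constraints}
\label{sec:prec}

\begin{prop}
\label{prop:hard}
Problems \graphpb{T} and \graphpb{U} are strongly NP-hard, even if the
precedence graph is made of chains.
\end{prop}

We reduce from $(1|\mathit{chains},p_j\!=\!1|\Sigma T_j)$ and
$(1|\mathit{chains},p_j\!=\!1|\Sigma U_j)$.

\begin{classic}
Given $n$ unit tasks with integer due dates $d_1,\dots,d_n$, a precedence graph
made of chains, and an integer $K$, it is NP-hard to decide whether some
schedule $S$ respecting the graph satisfies $\sum_j f(C_j(S),d_j)\le K$. This
holds for $f(s,t)=\max(0,s-t)$ \textup{\cite{LY90}} and for
$f(s,t)=\mathbf{1}[s>t]$ \textup{\cite{LRK80}}.
\end{classic}

We may assume that $n\ge2$ and $1\le d_j\le n$. Indeed, a due date above $n$ can
be replaced by $n$, and a due date below 1 can be replaced by 1 for the
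tardiness and by $n$ for the number of late tasks. Each replacement shifts the
cost of all schedules by the same known amount, and we adjust $K$ accordingly.

\medskip
\noindent{\bf The profile.}
For each task $k$ we create a group of $n-1$ voters, who all put $k$ in slot
$d_k$. They fill the remaining slots, from left to right, with the $n-1$ cyclic
shifts of the list of the other tasks, one shift per voter. Thus, in group $k$,
each task other than $k$ appears exactly once in each slot other than $d_k$. Let
$P$ be the profile formed by the $n$ groups.

\begin{example}
For $(d_1,d_2,d_3,d_4)=(2,2,3,1)$, the twelve preferred schedules are shown on
the left, with the fixed task in bold. The table on the right gives the number
of voters who put each task in each slot.
\[
\begin{array}{c|c|c|c}
k=1&k=2&k=3&k=4\\ \hline
2\,\mathbf{1}\,3\,4&1\,\mathbf{2}\,3\,4&1\,2\,\mathbf{3}\,4&\mathbf{4}\,1\,2\,3\\
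3\,\mathbf{1}\,4\,2&3\,\mathbf{2}\,4\,1&2\,4\,\mathbf{3}\,1&\mathbf{4}\,2\,3\,1\\
4\,\mathbf{1}\,2\,3&4\,\mathbf{2}\,1\,3&4\,1\,\mathbf{3}\,2&\mathbf{4}\,3\,1\,2
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
\text{slot}&1&2&3&4\\ \hline
\text{task }1&2&\mathbf{5}&2&3\\
\text{task }2&2&\mathbf{5}&2&3\\
\text{task }3&2&1&\mathbf{6}&3\\
\text{task }4&\mathbf{6}&1&2&3
\end{array}
\]
Every row is $(2,1,2,3)$, plus $n=4$ at the due date of the task.
\end{example}

The following lemma shows that this pattern is general. Let $b_t$ be the number
of tasks whose due date is not $t$.

\begin{lemma}
\label{lem:identity}
For every penalty $f$ and every schedule $S$,
\[
F(S,P)=n\sum_{j\in J} f\bigl(C_j(S),d_j\bigr)+\Gamma,
\qquad\text{where}\quad
\Gamma=\sum_{s=1}^n\sum_{t=1}^n (b_t-1)\,f(s,t).
\]
\end{lemma}

\begin{proof}
We count the voters who put task $j$ in slot $t$. Each group $k\ne j$ with
$d_k\ne t$ contains one such voter, and the other groups $k\neq j$ contain none.
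This gives $b_t-1+\mathbf{1}[t=d_j]$ voters. Group $j$ adds
$(n-1)\,\mathbf{1}[t=d_j]$ voters, for a total of $b_t-1+n\,\mathbf{1}[t=d_j]$.
Hence
\[
F(S,P)=n\sum_{j\in J} f\bigl(C_j(S),d_j\bigr)
+\sum_{j\in J}\sum_{t=1}^n (b_t-1)\,f\bigl(C_j(S),t\bigr).
\]
The last term equals $\Gamma$, because $C_j(S)$ takes each value in
$\{1,\dots,n\}$ exactly once.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $f$ be either of the two penalties. Given a classical instance, we keep its
tasks and its chains, and we take the profile $P$. The two instances have the
same feasible schedules. By Lemma~\ref{lem:identity}, a schedule has classical
cost at most $K$ if and only if $F(S,P)\le nK+\Gamma$. Both $P$ and $\Gamma$ are
computed in polynomial time. Classical costs lie between $0$ and $n^2$, so we
may assume that $0\le K\le n^2$. All the numbers in the new instance are then
polynomially bounded in $n$, and the hardness is strong.
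\end{proof}

By~\eqref{eq:dev}, the criteria $T$ and $\Dev$ have the same optimal schedules.
Moreover, we saw in Section~\ref{subsec:criteria} that $T$ and $U$ are special
cases of the Distance and Binary criteria. This gives the remaining hardness
results of~\cite{DP24}.

\begin{corol}
Minimizing the total deviation, the Distance criterion or the Binary criterion
under an imposed precedence graph is strongly NP-hard, even if this graph is
made of chains.
\end{corol}

\section{Conclusion}
\label{sec:concl}

We reproved the approximation and hardness results of~\cite{DP24} for unit tasks
by counting how many voters place a task in, or by, a given slot. We did not
revisit the axiomatic results or the polynomial cases of that paper.

Lemma~\ref{lem:identity} holds for every schedule and every penalty. The same
profile therefore turns any instance with unit tasks, due dates in
$\{1,\dots,n\}$ and a penalty $f$ common to all tasks into a collective instance
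with the same optimal schedules, whatever constraints are imposed on the
returned order. It has $n(n-1)$ voters, whereas the reductions of~\cite{DP24}
use $3n$ voters for the tardiness and $n(n+1)$ for the number of late tasks.

Our voters do not in general respect the precedence graph. The construction thus
leaves open the question, raised in~\cite{DP24}, of the complexity of minimizing
the number of late tasks when all the preferred schedules satisfy the
constraints.

\begin{thebibliography}{10}

\bibitem{BGH11}
F.~J. Brandenburg, A.~Glei{\ss}ner and A.~Hofmeier.
The nearest neighbor Spearman footrule distance for bucket, interval, and
partial orders. Technical Report MIP-1101, University of Passau, 2011.

\bibitem{CLY26}
D.~Chakraborty, C.~Le and A.~H.~Y. Yan.
Fair top-list aggregation via algebraic methods. arXiv:2612.18103, 2026.

\bibitem{DG77}
P.~Diaconis and R.~L. Graham.
Spearman's footrule as a measure of disarray.
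\emph{Journal of the Royal Statistical Society, Series B}, 39(2):262--268, 1977.

\bibitem{D26}
M.~Durand.
Two NP-hard extensions of the Spearman footrule even for a small constant number
of voters. arXiv:2602.21332, 2026.

\bibitem{DP22}
M.~Durand and F.~Pascual.
Collective schedules: axioms and algorithms. In \emph{Proc.\ SAGT}, 2022.

\bibitem{DP24}
M.~Durand and F.~Pascual.
Ordering collective unit tasks: from scheduling to computational social choice.
arXiv:2403.19197, 2024.

\bibitem{FKMSV04}
R.~Fagin, R.~Kumar, M.~Mahdian, D.~Sivakumar and E.~Vee.
Comparing and aggregating rankings with ties.
In \emph{Proc.\ PODS}, pages 47--58, 2004.

\bibitem{LRK80}
J.~K. Lenstra and A.~H.~G. Rinnooy Kan.
Complexity results for scheduling chains on a single machine.
\emph{European Journal of Operational Research}, 4(4):270--275, 1980.

\bibitem{LY90}
J.~Y.-T. Leung and G.~H. Young.
Minimizing total tardiness on a single machine with precedence constraints.
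\emph{ORSA Journal on Computing}, 2(4):346--352, 1990.

\bibitem{PRS18}
F.~Pascual, K.~Rzadca and P.~Skowron.
Collective schedules: scheduling meets computational social choice.
In \emph{Proc.\ AAMAS}, 2018. arXiv:1803.07484.

\end{thebibliography}

\end{document}
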